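# An Outer Approximation Algorithm with Linear Convergence and Linear Storage for Consistent Separation Oracles

Claude

*Autonomous unpublished manuscript*

We consider the problem of finding a point of a convex set in $[-1,1]^n$ that contains a ball of radius $\epsilon$ and is known only through a separation oracle. The oracle is assumed to be consistent, that is, to give the same answer whenever it is called at the same point. For $\log(1/\epsilon)\ge n^{Kn}$, where $K$ is an absolute constant, we give a deterministic algorithm that uses $O(n\log(1/\epsilon))$ bits of storage and $2^{\tilde O(n)}\log(1/\epsilon)$ oracle calls. Thus, in every fixed dimension, linear convergence is possible with the storage of a bounded number of points. The best previous bound with this storage was $(C\log(1/\epsilon))^n$ calls.

---

CUTTING PLANE methods have always had to decide how much of the past to keep. The methods of Kelley [1960] and of Cheney and Goldstein [1959] keep every cut, and those of Topkis [1970] and of Eaves and Zangwill [1971] keep some. Fukushima [1983] showed that one can keep none. His algorithm converges slowly, however, and his first proposal for further work was to accelerate it by retaining some old constraints. The ellipsoid method and the method of Vaidya [1996] converge linearly, but they carry an $n\times n$ matrix or on the order of $n$ cuts. The question is whether linear convergence really requires this accumulation.

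Following Woodworth and Srebro [2019], we make the question precise by counting bits. Writing down a solution of accuracy $\epsilon$ takes on the order of $n\log(1/\epsilon)$ bits. Even with unlimited storage, on the order of $n\log(1/\epsilon)$ oracle calls are needed (Nemirovski and Yudin [1983]). At moderate accuracy, restricting storage is known to cost oracle calls (Marsden et al. [2022], Blanchard et al. [2023a], Blanchard [2024], Menart et al. [2026]).

At high accuracy there are two closely related results. Blanchard et al. [2023b] solved the feasibility problem with $O(n\log(1/\epsilon))$ bits and $(C\log(1/\epsilon))^n$ calls to a consistent oracle. They left open whether the $n$th power of the logarithm is necessary. Yu and Blanchard [2026] asked whether linear convergence is attainable with little storage, and proved that $(n\log(1/\epsilon))^{\tilde\Omega(n^{1/8})}$ calls are needed with that storage when $n$ is large. Their lower bound uses oracles whose answers change with time.

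In this paper we show that, for consistent oracles, the right power of the logarithm is one. With $O(n\log(1/\epsilon))$ bits, $2^{\tilde O(n)}\log(1/\epsilon)$ calls suffice once $\log(1/\epsilon)\ge n^{Kn}$. No function values and no interior point are needed. This settles the question of Blanchard et al. in their own model. It also shows that the lower bound of Yu and Blanchard does not extend to consistent oracles, which include every deterministic routine whose output depends only on the point. The factor depending on $n$ is exponential, so the result is of theoretical interest.

The algorithm maintains an outer approximation without storing its cuts. As in Blanchard et al. [2023b], cuts are computed again when they are needed. Three devices make this compatible with linear convergence.

1. A search finds a nearly central cut of a given ellipsoid in a number of calls independent of $\epsilon$, and it can be repeated exactly from a rough copy of the center.
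2. Only the low-order digits of that copy are stored. Their number is proportional to the reduction in the logarithm of the volume.
3. The missing digits are restored from low order to high, so that the space used by nested restorations telescopes.

## 1. PROBLEM AND ASSUMPTIONS

Let $n\ge2$ and $X=[-1,1]^n$. We wish to find a point of a set $S\subset X$ under the following assumptions.

**(A1)** $S$ is convex and contains a Euclidean ball of radius $\epsilon=2^{-L}$, where $L$ is a known integer.

**(A2)** When called at $y\in X$, an oracle either reports that $y\in S$ or, if $y\notin S$, gives a unit vector $\gamma(y)$ with $\gamma(y)\cdot(z-y)\le0$ for all $z\in S$.

**(A3)** The vector $\gamma(y)$ depends only on $y$.

No regularity of $\gamma$ is assumed. For $y\notin X$ we take $\gamma(y)=\pm e_i$, the outer normal of the first violated bound. The algorithm reads only $g(y)$, which is $\gamma(y)$ with its entries truncated to $5L$ binary places. *Storage* means all bits used, including work space.

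Logarithms are to base 2, constants in $O(\cdot)$ are absolute, and $\tilde O(n)$ means $O(n\log^{O(1)}n)$. The Euclidean norm is $|\cdot|$, and $A[z]=z^TAz$. A number is *short* if it is a binary fraction with $O(L)$ digits. A vector or matrix is short if its entries are. We assume that

$$L\ge n^{Kn} \tag{1}$$

for a sufficiently large absolute constant $K$, and we set

$$h=\lfloor L/n^6\rfloor,\qquad \Delta=n^2h,\qquad \eta=(2n+2)h,\qquad \mu=2^{-(2n+1)h},$$

$$\tau=1/(16n),\qquad N=(6n^6)^n,\qquad P=8n^5,\qquad T=\lceil\log P\rceil .$$

Note that $P\Delta\ge4nL$. By (1), each quantity of size $n^{O(n)}\log L$ that occurs below is smaller than $h$.

Every symmetric matrix $A\succeq I$ has a unique decomposition

$$A[z]=\sum_{k=1}^n\pi_k\Big(z_k+\sum_{l>k}U_{kl}z_l\Big)^2, \tag{2}$$

where $U$ is unit upper triangular. The number $\pi_k$ is the minimum of $A[z]$ subject to $z_k=1$ and $z_l=0$ for $l>k$. Hence $\pi_k\ge1$, and $\pi_k$ is monotone in $A$. Let $s_k(A)$ be the least integer with $4^{s_k(A)}\ge\pi_k$, and let $\sigma(A)=\sum_ks_k(A)$. Then

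$$\tfrac12\log\det A\le\sigma(A)<\tfrac12\log\det A+n. \tag{3}$$

The matrix $F(A)=U^{-1}\mathrm{diag}(2^{-s_k(A)})$ satisfies

$$\tfrac14I\preceq F(A)^TAF(A)\preceq I. \tag{4}$$

## 2. ALGORITHM

The algorithm consists of a search for a cut, a way of abbreviating points, and a main loop. In this section and the next we treat all matrices as if they were available. Section 4 shows how to avoid storing them.

**Probes.** For an ellipsoid $E=\{c+B\zeta:|\zeta|\le1\}$, let $\|a\|_E=|B^Ta|$. We call $E$ *admissible* if $S\subset E$ and the operator norm of $B$ is at most $2^L$. In that case (A1) gives

$$2^{-L}|a|\le\|a\|_E\le2^L|a|. \tag{5}$$

Let $\lambda_k=2^{-2kh}$ and $\theta_k=2^{-(2k+1)h}$. For $r\ne0$, let $\langle r\rangle$ be $r$ divided by its largest absolute entry and then truncated to $5L$ binary places. The procedure Search($k$) is called with $y_{k+1},\dots,y_n$ fixed.

*Search(0).* Call the oracle at $y$. If $y\in S$, the problem is solved. If $g(y)\cdot(y-c)\le\theta_0\|g(y)\|_E$, end all pending searches with *output* $g(y)$. Otherwise return $g(y)$.

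*Search($k$), for $1\le k\le n$.*

(a) Set $a=e_k$.

(b) Let $w=\|a\|_E/|a_k|$, and let $\delta$ be the power of two with $\mu w/2<\delta\le\mu w$. Set $y_k$ to a multiple of $\delta$ nearest to the value that would make $a\cdot(y-c)=0$.

(c) Let $r$ be the vector returned by Search($k-1$). If $|r\cdot(y-c)|\le\lambda_kw|r_k|$, replace $a$ by $r$ and go to (b). Otherwise return $\langle a_kr-r_ka\rangle$.

A *probe* of $E$ is a run of Search($n$). Its *forms* are the vectors $a$ used in the executions of (b), together with its output. For a form $a$, let $\omega(a)$ be the power of two with $\|a\|_E\le\omega(a)<2\|a\|_E$. The *matrix* of the probe is

$$M=\sum_a aa^T/\omega(a)^2 ,$$

where the sum runs over its forms. The *record* of the probe lists the outcomes of all tests, the exponents of all $\delta$ and $\omega(a)$, and the values of $y_k/\delta$ modulo 4. It contains no vectors.

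**Abbreviated points.** To *round $c$ with respect to* $A\succeq I$, take $k=n,\dots,1$ in turn and let $x_k$ be a multiple of $2^{-s_k(A)-\eta}$ nearest to $c_k-\sum_{l>k}U_{kl}(x_l-c_l)$. This is the rounding of Babai [1986]. By (2),

$$A[x-c]\le n4^{-\eta}/4\le(\mu/8)^2. \tag{6}$$

If $I\preceq A'\preceq A$, the *residue of $x$ relative to $A'$* is the list of the numbers $x_k$ modulo $2^{h-s_k(A')}$. Given the exponents $s_k(A)$ and $s_k(A')$, it occupies

$$\sigma(A)-\sigma(A')+n(\eta+h)\le\sigma(A)-\sigma(A')+4\Delta \tag{7}$$

bits. Omitting digits that the decoder can infer is a familiar device in coding with side information (Wyner and Ziv [1976]).

**Main loop.** The algorithm keeps a point $p$, a radius $\rho$, and some probes arranged on levels $1,\dots,T$. Let $A_0=I$, and let $A_t$ be $I$ plus the sum of the matrices of the probes on levels $1,\dots,t$. The outer approximation is $\{z:A_T[z-p]\le\rho^2\}$.

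Initially the levels are empty, $p=0$, and $\rho$ is the least power of two with $\rho\ge\sqrt N$. The algorithm stops as soon as the oracle reports a point of $S$. One pass from Step 1 to Step 5 is called a *phase*.

*Step 1.* Let $B_0=2\rho F(A_T)$, and let $E_0$ be the ellipsoid with center $p$ and matrix $B_0$. Set $\bar c=0$ and $\bar B=I$. Throughout the phase, $E$ is the ellipsoid with center $c=p+B_0\bar c$ and matrix $B=B_0\bar B$.

*Step 2.* If $|\bar c|>2$, set $g=B_0^{-T}\bar c$ and go to Step 4.

*Step 3.* Probe $E$, and let $g$ be the output. If $\|g\|_E\le2^{-\Delta}\|g\|_{E_0}$, go to Step 5.

*Step 4.* Let $u=B^Tg/|B^Tg|$, and take $d$ and $W$ as in Lemma 2 below. Replace $\bar c$ by $\bar c+\bar Bd$ and $\bar B$ by $\bar BW$. Go to Step 2.

*Step 5.* Let $M$ be the matrix of the last probe $\alpha$, and put $v_t=\sigma(A_t+M)-\sigma(A_t)$ for $t=0,\dots,T$. Choose the largest $t\ge1$ with $v_{t-1}\le2v_t$, and call $v_t$ the *gain* of $\alpha$. Let $x_\alpha$ be the rounding of $c$ with respect to $A_{t-1}+M$. Then:

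- Replace $p$ by $c$ truncated to $4L$ binary places, and replace $\rho$ by $8\rho$.
- Discard all probes on levels above $t$.
- Put $\alpha$ on level $t$, storing only its record, the exponents $s_k(A_{t-1}+M)$, and the residue of $x_\alpha$ relative to $A_{t-1}$.

Go to Step 1.

*Remark.* While a probe stays on level $t$, the matrices $A_0,\dots,A_{t-1}$ do not change, because any insertion below level $t$ would discard it.

## 3. CONVERGENCE

We first show that a probe yields a nearly central cut.

**LEMMA 1.** *Let $E$ be admissible. A probe of $E$ has at most $N$ forms, and its points $y$ are short. Unless it finds a point of $S$, it ends with an output $g$ such that*

$$g\cdot(z-c)\le\tau\|g\|_E\qquad\forall z\in S. \tag{8}$$

*Its matrix is short and satisfies $\operatorname{tr}M\le N4^L$ and $M[z-c]\le N$ for all $z\in E$.*

*Proof.* We prove two statements together, by induction on the order of execution. First, every value assigned to $y_k$ satisfies $|y_k-c_k|\le2^L$. Second, every vector $r$ returned by Search($k$) has $r_1=\dots=r_k=0$ and

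$$|r\cdot(y-c)|>\theta_k\|r\|_E. \tag{9}$$

For $k=0$, (9) holds by the test in Search(0). Let $k\ge1$. The vector $a$ in (b) has $a_1=\dots=a_{k-1}=0$, so $a\cdot(y-c)$ involves only $y_k,\dots,y_n$. After (b),

$$|a\cdot(y-c)|\le\mu\|a\|_E/2. \tag{10}$$

In (c), put $v=|r\cdot(y-c)|$, so that $v>\theta_{k-1}\|r\|_E$.

Suppose that $v\le\lambda_kw|r_k|$. Then $r_k\ne0$, and the next value of $w$ is

$$\|r\|_E/|r_k|<\lambda_kw/\theta_{k-1}=2^{-h}w .$$

By (5), the first value of $w$ is at most $2^L$ and every value is at least $2^{-L}$. Thus (b) is executed at most $1+2L/h\le5n^6$ times in one call. The first value of $y_k$ is within $\mu2^L$ of $c_k$, and the next execution of (b) moves $y_k$ by at most $(\lambda_k+\mu)w$. Summing the geometric series gives $|y_k-c_k|\le2^L$.

Suppose instead that $v>\lambda_kw|r_k|$. Let $r'=r-(r_k/a_k)a$, whose first $k$ entries vanish. Since $|r_k/a_k|\,\|a\|_E=|r_k|w<v/\lambda_k$, (10) gives

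$$\|r'\|_E\le v/\theta_{k-1}+v/\lambda_k\le2v/\lambda_k,\qquad |r'\cdot(y-c)|\ge v-\mu v/(2\lambda_k)\ge v/2 .$$

Hence $r'\ne0$ and $|r'\cdot(y-c)|\ge(\lambda_k/4)\|r'\|_E$. After $r'$ is scaled to have largest absolute entry one, both sides of this inequality are at least $2^{-2L}$. Truncation changes each side by at most $n2^{-4L}$. So the returned vector satisfies the inequality with $\lambda_k/8>\theta_k$ in place of $\lambda_k/4$. This completes the induction.

For $k=n$ the second case is impossible, since it would give $r'=0$. Therefore Search($n$) never returns, and the probe ends in Search(0). It has at most $1+\sum_{j=1}^n(5n^6)^j\le N$ forms. Its points are short because $\delta\ge\mu2^{-L-1}$.

For the output $g=g(y)$ and any $z\in S$, assumption (A2) gives

$$g\cdot(z-y)\le n2^{-5L}2^{L+1}\le\theta_0\|g\|_E .$$

Together with the final test, this gives $g\cdot(z-c)\le2\theta_0\|g\|_E$, and (8) follows. The statements on $M$ follow from (5) and $\omega(a)\ge\|a\|_E$. ∎

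The next lemma is the usual shallow cut update (see Grötschel et al. [1988], Chapter 3), with one additional inequality.

**LEMMA 2.** *From an approximation to a unit vector $u$ with $O(\log n)$ binary digits per entry, one can compute a vector $d$ and a symmetric positive definite matrix $W$, also with $O(\log n)$ digits per entry, such that*

$$\{\zeta:|\zeta|\le1,\ u\cdot\zeta\le\tau\}\subset\{d+W\zeta:|\zeta|\le1\},$$

$$\det W\le1-\tau/8,\qquad (1-5\tau^2)I\preceq W^{-2}\preceq I+\tau uu^T .$$

*Proof.* Let $Q=(1-4\tau^2)I+\tau uu^T$. If $|\zeta|\le1$ and $\beta=u\cdot\zeta\in[-1,\tau]$, then

$$Q[\zeta+\tau u]\le(1-4\tau^2)(1+2\tau\beta+\tau^2)+\tau(\beta+\tau)^2 .$$

The right side is convex in $\beta$, and it is at most $1-\tau^2/2$ at both endpoints. Also,

$$\det Q\ge(1-4n\tau^2)(1+\tau)\ge1+\tau/2 .$$

Thus $d=-\tau u$ and $W=Q^{-1/2}$ satisfy all the assertions with a margin of order $\tau^2$. Any $d$ and symmetric $W$ within $\tau^4$ of them in norm will do. ∎

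We shall show that the following conditions hold at the start of every phase.

**(C1)** At most $P$ probes are stored, and $\sqrt N\le\rho\le2^{h-4}$.

**(C2)** For all $z\in S$ we have $A_T[z-p]\le\rho^2$, and $A_{t-1}[z-x_\alpha]\le\rho^2$ for every probe $\alpha$ on level $t$.

**LEMMA 3.** *Suppose that (C1) and (C2) hold at the start of a phase. Then all its ellipsoids are admissible, and Step 4 is executed at most $192n^2\Delta$ times. If Step 5 is reached, the level $t$ exists, the gain is at least $\Delta/2$, and (C2) holds afterward.*

*Proof.* Write $A=A_T$ and $F=F(A)$. By (4) and (C2), $S\subset E_0$. Since $A\succeq I$, the norm of $B_0$ is at most $2\rho\le2^h$.

Suppose that $E$ is admissible. If Step 2 supplies $g$, then for $z=p+B_0\zeta\in S$ we have

$$g\cdot(z-c)=\bar c\cdot(\zeta-\bar c)\le-|\bar c|=-\|g\|_{E_0}.$$

Hence (8) holds, and $\|g\|_E\ge\|g\|_{E_0}$ because $z\in E$. If Step 3 supplies $g$, then (8) holds by Lemma 1. In either case Step 4 preserves $S\subset E$, and it is entered with $\|g\|_E>2^{-\Delta}\|g\|_{E_0}$.

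Let $H=(\bar B\bar B^T)^{-1}$. By Lemma 2, Step 4 increases $\operatorname{tr}H$ by at most

$$\tau|\bar B^{-T}u|^2=\tau\|g\|_{E_0}^2/\|g\|_E^2\le\tau4^\Delta ,$$

and it multiplies $\det H$ by at least $e^{\tau/4}$. After $J$ executions, the inequality of the arithmetic and geometric means gives

$$e^{J\tau/(4n)}\le1+J\tau4^\Delta/n .$$

It follows that $J\tau/(4n)\le3\Delta$, that is, $J\le192n^2\Delta$. Each $W$ has norm at most $e^{3\tau^2}$. So the norm of $B$ is at most $2^he^{3\tau^2J}\le2^{h+4\Delta}\le2^L$, and the next ellipsoid is again admissible.

Now suppose that Step 5 is reached. By Lemma 1 and (C1),

$$A+M\preceq16^LI,\qquad\text{and so}\qquad\sigma(A+M)\le2nL. \tag{11}$$

By (4), $A^{-1}\succeq FF^T$. Therefore

$$\frac{\det(A+M)}{\det A}\ge\frac{g^TA^{-1}g}{\omega(g)^2}\ge\frac{\|g\|_{E_0}^2}{16\rho^2\|g\|_E^2}\ge4^{\Delta-h}.$$

By (3), $v_T\ge\Delta-h-n\ge\Delta/2$. If we had $v_{t-1}>2v_t$ for every $t$, then $v_0>2^T\Delta/2\ge2nL$, contrary to (11). So the level $t$ exists. Since it is chosen as large as possible, $v_t\ge v_T\ge\Delta/2$.

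Finally, $|\bar c|\le2$ gives $A[c-p]\le(4\rho)^2$. For $z\in S$ we therefore have

$$(A+M)[z-c]^{1/2}\le5\rho+\sqrt N\le6\rho .$$

By (11), the new $p$ is within distance 1 of $c$ in the norm of $A+M$. By (6), $x_\alpha$ is within distance 1 of $c$ in the norm of $A_{t-1}$. The new $A_T$ is at most $A+M$. Thus (C2) holds with radius $8\rho$. ∎

Put $G_t=\sigma(A_t)-\sigma(A_{t-1})$. By the remark in Section 2, the gains of the probes on level $t$ telescope, and their sum is $G_t$. By (11),

$$G_1+\dots+G_T\le2nL. \tag{12}$$

**LEMMA 4.** *Conditions (C1) and (C2) hold at the start of every phase. The algorithm finds a point of $S$ within $(P+1)^T=n^{O(\log n)}$ phases.*

*Proof.* Both conditions hold initially. Suppose that they have held so far and that a phase is completed. Lemma 3 gives (C2). Every gain is at least $\Delta/2$, so by (12) at most $4nL/\Delta\le P$ probes are stored.

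List the numbers of probes on levels $1,\dots,T$. Each completed phase increases this list in lexicographic order. Hence fewer than $(P+1)^T$ phases have been completed, and

$$\log\rho\le\log N+3(P+1)^T\le h-4$$

by (1). This proves (C1), as well as the bound on the number of phases. Every phase is finite by Lemma 3, and the only way to stop is to find a point of $S$. ∎

## 4. STORAGE

We first show that a probe can be repeated without knowing its ellipsoid. This is where (A3) is used.

**LEMMA 5.** *Consider a probe of an admissible ellipsoid with center $c$, and let $M$ be its matrix. Let $x$ be short with $M[x-c]\le(\mu/8)^2$. From $x$ and the record, any entry of $M$ can be computed with $O(nL)$ bits and $n^{O(n)}$ oracle calls. The same holds for the vectors $y$, $a$, $r$ at any stage of the probe, and for these only the record up to that stage is needed.*

*Proof.* In (b), replacing $c$ by $x$ shifts the solution of $a\cdot(y-c)=0$ by

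$$|a\cdot(x-c)|/|a_k|\le\mu\omega(a)/(8|a_k|)<\mu w/4<\delta/2 .$$

So $y_k$ is within $\delta$ of the shifted solution. It is then determined by $\delta$ and by $y_k/\delta$ modulo 4, which are in the record. The outcomes of the tests are also in the record, and by (A3) the oracle repeats its answers. Thus the probe can be reproduced exactly.

To do this in small space, we never store a returned vector. Consider the task of computing one entry of the vector returned by a given call of Search($k$), with $y_{k+1},\dots,y_n$ in storage. We go through the loop of that call, keeping the current and previous values of $y_k$ and our position in the record.

An entry of $r$ is obtained by a task of the same kind for Search($k-1$) at the current $y_k$. An entry of $a\neq e_k$ is obtained in the same way at the previous $y_k$. The inner product in (b) and the maximum needed for $\langle\cdot\rangle$ are accumulated one entry at a time.

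Each task therefore holds $O(1)$ short numbers and starts $n^{O(1)}$ subtasks. The recursion has depth $n$, so it uses $O(nL)$ bits and $n^{O(n)}$ calls. To obtain $y$, $a$, $r$ or an entry of $M$, we go through the probe in order, keeping the same data for each pending search and using these tasks. ∎

**LEMMA 6.** *Let $\alpha$ be a probe on level $j$, and let $0\le i<j$. The point $x_\alpha$ is determined by $A_i$, $p$, and its residue relative to $A_i$. This residue occupies at most $10(G_{i+1}+\dots+G_j)$ bits.*

*Proof.* Write $x=x_\alpha$. By (C1) and (C2), $A_i[x-p]\le4\rho^2<4^{h-2}$. Apply (2) to $A_i$. Since $\sqrt{\pi_k}>2^{s_k(A_i)-1}$, we obtain

$$\Big|x_k-p_k+\sum_{l>k}U_{kl}(x_l-p_l)\Big|<\tfrac12\,2^{h-s_k(A_i)} .$$

Once $x_{k+1},\dots,x_n$ are known, this inequality and the residue determine $x_k$.

Let $v$ be the gain of $\alpha$ and $M$ its matrix. The choice of level gives $\sigma(A_{j-1}+M)-\sigma(A_{j-1})\le2v$, and Lemma 3 gives $4\Delta\le8v$. By (7), the residue occupies at most

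$$10v+G_{i+1}+\dots+G_{j-1} \tag{13}$$

bits. Since $v\le G_j$, the lemma follows. ∎

Next we consider the arithmetic. Call a computation *elementary* if it is given by an integer circuit with $n^{O(1)}$ gates and depth $\tilde O(n)$, all of whose values have $n^{O(1)}L$ bits. The gates may perform addition, subtraction, multiplication, division with remainder, comparison, selection, $s\mapsto2^s$, and the integer part of the logarithm.

Determinants have division-free circuits of polynomial size and depth $O(\log^2n)$ (Berkowitz [1984]). The numbers $\pi_k$ and the entries of $U$ and $U^{-1}$ are ratios of minors. Represent rational numbers as pairs of integers, and compare norms through their squares. Then the following are elementary computations in the entries of the $A_t$, of $M$, and of the stored data:

- the exponents $s_k$, the center $c$, and the squared norms $\|a\|_E^2$ and $\|a\|_{E_0}^2$;
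- the tests and record entries of a probe, given the current $y$, $a$, $r$;
- the vector $B^Tg$ scaled to largest absolute entry one and truncated to $O(\log n)$ digits, which suffices for Lemma 2;
- the rounding of Section 2 and the decoding of Lemma 6.

Each of the two computations in the last item has $n$ successive stages. Every stage has depth $\log^{O(1)}n$ and produces a short number, so the lengths of the numbers do not build up.

**LEMMA 7.** *Any block of $h$ bits of an output of an elementary computation can be found with $O(\Delta)$ bits of work space and $2^{\tilde O(n)}$ requests for blocks of its inputs.*

*Proof.* Write all integers in base $2^h$, so that they have $m=n^{O(1)}$ digits. We use carry-lookahead addition, multiplication by a tree of additions of partial products, and division by $O(\log m)$ Newton steps started from the leading digits of the divisor. These constructions (see Wegener [1987], Chapter 3) work in any base. So do the tree circuits for comparison, selection, and locating the leading digit.

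Each gate thus becomes a network of size $m^{O(1)}$ and depth $O(\log^3m)$. Every node of the network computes one digit from a bounded number of digits in space $O(h)$. The whole network has depth $\tilde O(n)$, and its wiring takes $n^{O(1)}\le h$ bits.

Evaluate the network depth first, recomputing each value whenever it is needed, as in Borodin [1977]. Each pending node holds $O(h)$ bits, for a total of $\tilde O(n)h=O(\Delta)$. The number of visits to inputs is exponential in the depth. ∎

We can now recover the outer approximation from the stored data. Besides the data listed in Section 2, we keep the exponents $s_k(A_t)$, which are computed in Step 5.

**LEMMA 8.** *Any entry of any $A_t$ can be computed with $O(nL)$ bits and $2^{\tilde O(n)}$ oracle calls.*

*Proof.* The entry is a sum over at most $P$ probes, which we accumulate in one short number. For a probe $\alpha$ on level $j\le t$, we restore $x_\alpha$ as described below and then apply Lemma 5. That lemma applies by (6).

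We start from the stored residue of $x_\alpha$ relative to $A_{j-1}$. For $i=j-1,\dots,1$, *stage $i$* converts the residue relative to $A_i$ into the residue relative to $A_{i-1}$. By Lemma 6, this is an elementary computation: decode $x_\alpha$, and reduce its coordinates by the new moduli. We carry it out block by block using Lemma 7, so that $x_\alpha$ itself is not written down. Requests for entries of $A_i$ are answered by recursive calls. After the last stage, we obtain $x_\alpha$ from its residue relative to $A_0=I$ without any recursive call.

While stage $i$ waits for a recursive call, it holds two residues, the work space of Lemma 7, and the accumulator. By Lemma 6, these take at most

$$20(G_i+\dots+G_j)+O(L)$$

bits. At any moment, the waiting restorations have levels $j_1,j_2,\dots$ and stages $i_1,i_2,\dots$ with

$$j_1>i_1\ge j_2>i_2\ge\cdots .$$

Each level lies in at most two of the intervals $[i_\nu,j_\nu]$. By (12), the waiting restorations together hold at most $80nL+O(TL)=O(nL)$ bits. Only the innermost restoration can hold a complete point or repeat a probe, and it needs $O(nL)$ bits.

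Let $R_t$ bound the number of oracle calls for an entry of any of $A_0,\dots,A_t$. Then $R_0=0$ and

$$R_t\le2^{\tilde O(n)}R_{t-1}+n^{O(n)} .$$

Since $T=O(\log n)$, we have $R_T\le2^{\tilde O(n)}$. ∎

We are ready for the main result.

**THEOREM.** *There is an absolute constant $K$ with the following property. If $n\ge2$, assumptions (A1)–(A3) hold, and $\log(1/\epsilon)\ge n^{Kn}$, then the algorithm finds a point of $S$ using*

$$O(n\log(1/\epsilon))\ \text{bits of storage}\qquad\text{and}\qquad2^{\tilde O(n)}\log(1/\epsilon)\ \text{oracle calls}.$$

*Proof.* By Lemma 4 the algorithm finds a point of $S$. It remains to count bits and calls.

By (13) with $i=j-1$, the stored residue of a probe takes at most ten times its gain. By (12), all stored residues take at most $20nL$ bits. The records and exponents take $O(PN\log L)$ bits, which is less than $L$ by (1). The point $p$ is short.

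The quantities $\bar c$ and $\bar B$ are stored exactly. By Lemmas 2 and 3, each of their $n^2+n$ entries has $O(n^2\Delta\log n)=O(L/n)$ bits, for a total of $O(nL)$.

All other quantities are computed by Lemma 7, with entries of the $A_t$ supplied by Lemma 8. To probe $E$, we first write down the truncation $q$ of $c$ to $4L$ places. Since $\operatorname{tr}M\le N4^L$, we have $M[q-c]\le(\mu/8)^2$, so Lemma 5 applies with $x=q$. We then build the record one step at a time. The part already built gives the current $y$, $a$, $r$, and an elementary computation gives the next part.

In Step 5, entries of $M$ are likewise obtained from $q$. All new data are computed before any probe is discarded. At any time, these operations hold a bounded number of short vectors, the work space of Lemma 7, and one instance of Lemma 5 or Lemma 8. The total storage is therefore $O(nL)$.

By Lemmas 3 and 4, the algorithm considers at most $n^{O(\log n)}L$ ellipsoids. Each requires $n^{O(n)}$ elementary computations and repetitions of parts of a probe. Each of these costs $2^{\tilde O(n)}$ oracle calls by Lemmas 5, 7 and 8. ∎

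*Remark.* When $\epsilon\le1/\sqrt n$ and (1) fails, the algorithm of Blanchard et al. [2023b, Theorem 3.2 with $p=n$] uses $O(n\log(1/\epsilon))$ bits and $O((C\log(1/\epsilon))^n)\le n^{O(n^2)}$ calls. Combining the two algorithms gives, for every $\epsilon\le1/\sqrt n$, storage $O(n\log(1/\epsilon))$ and at most

$$2^{\tilde O(n)}\log(1/\epsilon)+n^{O(n^2)}$$

calls. By the lower bounds cited in the introduction, the storage is optimal up to an absolute constant, and the number of calls is optimal up to a factor depending only on $n$.

## 5. APPLICATION

We apply the theorem to the convex program

$$\text{maximize}\quad\varphi\cdot x\qquad\text{subject to}\quad x\in S,$$

where $S\subset X$ is closed and convex, contains a ball of known radius $r$, and is given by an oracle satisfying (A2) and (A3). No feasible point is known in advance. Let $f^*$ be the optimal value. For $0<\epsilon<1$, let $L$ be the least integer with $L\ge n^{Kn}$ and $L\ge\log(2\sqrt n/(r\epsilon))$. We assume that $\varphi$ is short and $0<|\varphi|\le1$.

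**COROLLARY.** *Under these assumptions, a point $x\in S$ with $\varphi\cdot x\ge f^*-\epsilon$ can be found with $O(nL)$ bits and $2^{\tilde O(n)}L$ oracle calls.*

*Proof.* Let $S'=\{x\in S:\varphi\cdot x\ge f^*-\epsilon\}$. Shrinking $S$ toward an optimal solution by the factor $\epsilon/(2\sqrt n)$ shows that $S'$ contains a ball of radius $2^{-L}$.

Run the algorithm, answering a call at $y\notin S$ by $\gamma(y)$ and a call at $y\in S$ by $-\varphi/|\varphi|$. Keep the best feasible point seen. Until a point of $S'$ is reached, these are the answers of a consistent oracle for $S'$. So such a point is reached within the bounds of the theorem.

Stop the run when it would exceed those bounds or attempt an undefined operation. Stop it also when its number of steps exceeds its number of possible states, which an $O(nL)$-bit counter detects. The point kept then lies in $S'$. ∎

The corollary covers the problem of Fukushima [1983] when $X$ is a box and a fixed rule selects a violated constraint and one of its subgradients. Slater's condition provides the ball. The rule need not select the most violated constraint, nor measure the violation. The corollary therefore also applies to semi-infinite programs in which a deterministic routine can only exhibit some violated constraint.

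## 6. CONCLUSION

For a consistent separation oracle in fixed dimension, an outer approximation method can converge linearly with only a constant multiple of the storage needed to write down its answer. The oracle itself serves as the memory for the cuts. By the lower bound of Yu and Blanchard [2026], this is impossible in large dimension when the oracle may change its answers.

The constants rule out practical use, and we have not addressed the existence of a method with linear storage and a number of calls polynomial in $n$ and $\log(1/\epsilon)$. Further questions include (i) the least possible dependence on $n$ in the number of calls, (ii) weakening condition (1) by shortening the records, and (iii) whether $(1+o(1))\,n\log(1/\epsilon)$ bits, the size of a single point, suffice for linear convergence.
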